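# Optimal Stochastic Integration Rules for Standardized Posterior Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case number of log-density values needed to compute the normalizing constant of a posterior density, with $m$ parameters and sample size $n$, is determined up to constant factors. The log-density is assumed to be analytic near its mode, with bounds independent of $m$, and to satisfy a tail condition. The dimension may be as large as a small multiple of $n$. The mode and Hessian are given, and only evaluations are counted, in exact arithmetic. For an error $\epsilon$ in the logarithm with $\sqrt m/n\le\epsilon\le1$, the number is of order $1+m^4/(n\epsilon)^2$. Matching bounds are also found for every polynomially small $\epsilon$. The lower bounds apply to all adaptive randomized algorithms, and they are attained by new stochastic rules for the logarithm of the integral. In contrast, linear integration rules of any degree need a number of points that is exponential in $m^2/n$ to achieve small mean relative error.

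**Key Words:** Monte Carlo, Bayesian computation, Laplace approximation, complexity of integration.

**AMS Subject Classifications:** 65C05, 65D30, 65Y20, 62F15.

## 1 Introduction

Many Bayesian calculations require the integral of an unnormalized posterior density over $\mathbb R^m$. The usual first step is a linear change of variables based on the mode and on the Hessian of the log-density there. For sample size $n$, the integral then equals its Laplace approximation multiplied by

$$I(v)=\Big(\frac n{2\pi}\Big)^{m/2}\int_{\mathbb R^m}e^{-nv(\theta)}\,d\theta ,$$

where $v(\theta)\approx\theta^t\theta/2$ near the origin. Genz and Monahan (1998) introduced stochastic spherical-radial rules for such integrals. These rules are unbiased, and they are exact when the density is a polynomial of low degree times a normal or Student-t weight. Their work leads to three questions. When does a higher degree help? How large can $m$ be? Is there a better way to use the same number of evaluations?

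We answer these questions for the following class. Fix $B\ge4$, let $|\cdot|$ be the Euclidean norm, and let $\mathcal V$ consist of the measurable functions $v:\mathbb R^m\to[0,\infty]$ with two properties.

* **(A1)** On $|\theta|<1/B$, the function $v$ extends holomorphically to the ball of the same radius in $\mathbb C^m$, where $|v(\theta)-\theta^t\theta/2|\le B|\theta|^3$.
* **(A2)** For all real $\theta$, $v(\theta)\ge B^{-1}\log(1+|\theta|^2)$.

Convexity is not required, and (A2) allows Student-t tails. Statistical examples are given in Section 6.

Let $N(\epsilon)$ be the smallest $N\ge1$ for which some algorithm, using at most $N$ values of $v$, finds $\log I(v)$ to within $\epsilon$ with probability at least $3/4$ for every $v\in\mathcal V$. For small $\epsilon$ this amounts to a relative error $\epsilon$ in $I(v)$. The algorithm may be randomized, adaptive and nonlinear. Arithmetic is exact, and neither arithmetic nor the initial standardization is charged. Define $N'(\epsilon)$ in the same way for gradient evaluations, each of which returns $v$ and $\nabla v$ at one point.

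Our main result (Theorem 1) holds when $m/n$ is below a constant. For each fixed integer $l\ge1$, and for $(\sqrt m/n)^l\le\epsilon\le(\sqrt m/n)^{l-1}$, the number $N(\epsilon)$ has the exact order

$$\mathcal N_l(\epsilon)=\begin{cases}1+\dfrac{m^4}{n^2\epsilon^2},&l=1,\\[3mm] m^{l+1}+\dfrac{m^{2l+2}}{n^{2l}\epsilon^2},&l\ge2,\end{cases}\tag{1}$$

and $N'(\epsilon)$ has the exact order $1+\mathcal N_l(\epsilon)/m$. When $m\le n^{1-\delta}$, analyticity can be replaced by bounds on finitely many derivatives (Theorem 2).

We also find where linear rules stand (Theorem 3). If $m^2\le n$ and $\epsilon\ge\sqrt m/n$, a truncated form of the degree one rule of Genz and Monahan is already optimal in order among all algorithms. If $m^2/n$ is large, every linear rule needs exponentially many points to control its mean relative error, although $O(m^4/n^2)$ values suffice for a fixed accuracy when they are used nonlinearly.

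For fixed $m$, the Laplace approximation was studied by Tierney and Kadane (1986). Sampling and quadrature methods built on it were analyzed by Schillings, Sprungk and Wacker (2020) and by Bilodeau, Stringer and Tang (2024). For growing $m$, Shun and McCullagh (1995) proposed expanding $\log I$ instead of $I$ (see also Tang and Reid, 2025). The closest earlier result is due to Katsevich and Katsevich (2026), who justified that expansion to any fixed order $L$, with remainder $O(m^{L+1}/n^L)$. We need a version in which the order can grow, and we derive one that also gives cheap unbiased estimates of the coefficients. For general well-conditioned log-concave densities, Ge, Lee and Lu (2020) proved an upper bound of $m^{4/3}/\epsilon^2$ gradient evaluations, up to logarithms, and a lower bound of $m^{1-o(1)}/\epsilon^{2-o(1)}$. Their class is different from ours and has no sample size parameter.

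Our rules combine three known ideas. These are integration over an inverse temperature (see Gelman and Meng, 1998), repeated integration by parts as in the method of stationary phase (Hörmander, 1983), and the random trace estimates of Girard (1989) and Hutchinson (1989). The lower bounds use densities related to the $p$-spin model of Crisanti and Sommers (1992), and a testing argument of the kind used for trace estimation by Wimmer, Wu and Zhang (2014).

We write $\rho=m/n$, and always assume that $\rho$ is below a sufficiently small constant. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $B$ in Sections 2 and 5, and only on $B$ and $l$ elsewhere, unless stated otherwise. Standard probability inequalities that are used by name can be found in Boucheron, Lugosi and Massart (2013).

## 2 Spherical Integrals for the Logarithm

In this section we express $\log I(v)$ in terms of integrals over products of unit spheres. Put $w(\theta)=v(\theta)-\theta^t\theta/2$ and $r=1/(256B)$. Cauchy's estimate on circles of radius $|\theta|$ gives, for complex $|\theta|\le4r$,

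$$|\nabla w(\theta)|\le8B|\theta|^2,\qquad\|\nabla^2w(\theta)\|\le32B|\theta|\le\tfrac12.\tag{2}$$

For $|y|\le2r$, the map $\theta\mapsto y-\nabla w(\theta)$ is therefore a contraction of the ball $|\theta|\le4r$. Its fixed point $\theta(y)$ solves $\nabla v(\theta)=y$, is holomorphic in $y$, and is real for real $y$. Define

$$V(y)=v(\theta(y)),\qquad M(y)=\nabla^2v(\theta(y)).$$

For a power series $H$, let $H_j$ be its homogeneous part of degree $j$, and let

$$\|H\|_r=\sum_j\ \sup_{y\in\mathbb C^m,\ |y|\le r}|H_j(y)|.$$

When $H$ is random, $|H_j(y)|$ is replaced here by $(E|H_j(y)|^2)^{1/2}$. Since $|V|\le1$ and $\|M\|\le2$ on $|y|\le2r$, we have $|V_s|\le2^{-s}$ and $\|M_s\|\le2^{1-s}$ on $|y|\le r$. Also $V_0=V_1=0$, $V_2=y^ty/2$, and $M_0$ is the identity. In particular $\|V\|_r\le1$.

For a real unit vector $z$, define

$$T_zH(y)=\sum_{j\ge2}\frac1j\,z^t\,\nabla^2H_j(y)\,M(y)\,z .$$

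The average of $T_z$ over uniformly distributed $z$ is the operator

$$TH(y)=\frac1m\sum_{j\ge2}\frac1j\operatorname{tr}\big(\nabla^2H_j(y)M(y)\big).$$

With $z_1,z_2,\dots$ independent and uniform on the unit sphere, put

$$Y_i=(T_{z_i}\cdots T_{z_1}V)(0),\qquad\alpha_i=EY_i=(T^iV)(0).$$

Then $Y_i$ is a real quadratic form in each $z_k$, and $\alpha_0=0$, $\alpha_1=1/2$.

### Size and variance of the coefficients

Let $P$ be a homogeneous polynomial of degree $j\ge2$ with values in a complex normed space, and suppose that $|P(y)|\le|y|^j$. Fix $|y|=1$ and put $\lambda(u)=\sqrt j\,|u|+j|y^*u|$. If $|\zeta|=1/\lambda(u)$ and $|\zeta'|=1/\lambda(u')$, then $|y+\zeta u+\zeta'u'|^2\le1+8/j$. Cauchy's estimate in $(\zeta,\zeta')$ gives

$$|u^t\nabla^2P(y)u'|\le e^4\lambda(u)\lambda(u').\tag{3}$$

For uniform $z$ and any complex $u$ we have $E|u^tz|^4\le3|u|^4/m^2$. Hence, for any fixed matrix $S$,

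$$\big(E\lambda(Sz)^4\big)^{1/4}\le\|S\|\big(\sqrt j+2j/\sqrt m\big).$$

Now let $H$ be a polynomial of degree at most $J$, which may be random but is independent of $z$. Regard $H_j$ as a polynomial with values in $L^2$, and apply (3), after scaling, with $u=z$ and $u'=M_s(y)z$. By the Cauchy–Schwarz inequality, the homogeneous polynomial $j^{-1}z^t\nabla^2H_jM_sz$ has norm at most $C2^{-s}(1+j/m)\|H_j\|_r$. Summing over $j$ and $s$, and using Jensen's inequality for $T$, we obtain

$$\|TH\|_r\le\|T_zH\|_r\le C(1+J/m)\|H\|_r.\tag{4}$$

If $H$ is not random, (3) also gives $\|\nabla^2H_j(y)\|\le Cj^2\|H_j\|_r$ for $|y|\le r$. A quadratic form $z^tXz$ has variance at most $2\|X\|_F^2/m^2\le2\|X\|^2/m$, so in this case

$$\|(T_z-T)H\|_r\le CJm^{-1/2}\|H\|_r.\tag{5}$$

Each operator lowers degrees by at most two. Therefore $Y_i$ and $\alpha_i$ are unchanged if all terms of degree above $J$ are deleted before each step, provided that $J\ge2i$. We take $J=2i$ and apply (4) and (5) to the identity

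$$T_{z_i}\cdots T_{z_1}-T^i=\sum_{k=1}^iT_{z_i}\cdots T_{z_{k+1}}(T_{z_k}-T)T^{k-1}.$$

For a constant $C_1$, and with sd denoting standard deviation, the result is

$$\rho^i|\alpha_i|\le b_i,\qquad\rho^i\operatorname{sd}(Y_i)\le\frac{b_i}{\sqrt m},\qquad\text{where }\ b_i=\Big(\frac{C_1(m+i)}n\Big)^i.\tag{6}$$

We will also use

$$b_{i+1}/b_i\le eC_1(m+i+1)/n.\tag{7}$$

### The expansion

Let $\mu_n$ be the measure $(n/2\pi)^{m/2}e^{-nv}d\theta$. Choose a smooth function $0\le\chi\le1$ that equals one for $|\theta|\le r/8$, vanishes for $|\theta|\ge r/4$, and has $|\nabla\chi|\le C$. Put $\tilde I_n=\int\chi\,d\mu_n$. Since $v\le|\theta|^2$ on the support of $\chi$, we have $\tilde I_n\ge2^{-m/2-1}$.

With $\nu=n/(2B)\ge m+2$, condition (A2) gives

$$\mu_n(|\theta|\ge r/8)\le e^{-cn}\Big(\frac n{2\pi}\Big)^{m/2}\int(1+|\theta|^2)^{-\nu}d\theta
=e^{-cn}\Big(\frac n2\Big)^{m/2}\frac{\Gamma(\nu-m/2)}{\Gamma(\nu)}\le e^{-cn}(2B)^{m/2}.$$

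Because $\rho$ is small, it follows that

$$\mu_n(|\theta|\ge r/8)\le e^{-cn}\tilde I_n.\tag{8}$$

Let $E_n$ denote expectation for $\chi\mu_n/\tilde I_n$. Functions of $y$ are evaluated at $y=\nabla v(\theta)$, which satisfies $|y|\le r/2$ on the support of $\chi$. For a polynomial $H$, the vector field $\xi(\theta)=\sum_{j\ge1}j^{-1}\nabla H_j(y)$ satisfies

$$\xi^t\nabla v=H(y)-H(0),\qquad\operatorname{div}\xi=m\,TH(y),\qquad|\xi|\le C\|H\|_r.$$

These follow from Euler's identity, the chain rule and Cauchy's estimate, respectively. The integral of $\operatorname{div}(\chi\xi e^{-nv})$ is zero, and the term containing $\nabla\chi$ is controlled by (8). Thus

$$E_nH=H(0)+\rho\,E_nTH+O(e^{-cn}\|H\|_r).\tag{9}$$

Take $J=\lfloor c_1n\rfloor$, and let $\Pi$ delete the terms of degree above $J$. We choose $c_1$ so small that $\rho$ times the factor in (4) is at most $1/2$, and that the ratio (7) is at most $1/2$ for $i\le J$. On $|y|\le r/2$ we have $|H-\Pi H|\le2^{-J}\|H\|_r$.

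Apply (9) in turn to the polynomials $(\rho\Pi T)^i\Pi V$, for $0\le i\le J/2$. They have norms at most $2^{-i}$ and constant terms $\rho^i\alpha_i$. Adding the results gives

$$E_nv=\sum_{i\le J/2}\rho^i\alpha_i+O(e^{-cn}).$$

By (6) and (7), if $1\le L\le J/2$ then

$$\Big|E_nv-\frac m{2n}-\sum_{i=2}^L\rho^i\alpha_i\Big|\le2b_{L+1}+Ce^{-cn}.\tag{10}$$

Inequality (10) remains valid when $n$ is increased with $m$, $v$ and $L$ fixed. Moreover

$$\frac d{dn}\log\tilde I_n=\frac m{2n}-E_nv,$$

and $\tilde I_n\to1$ as $n\to\infty$, by dominated convergence in the variable $\sqrt n\,\theta$. We integrate (10) from $n$ to $\infty$, and use (8) to replace $\tilde I_n$ by $I(v)$. This proves the following result.

**Proposition 1** *If $v\in\mathcal V$, $L\ge1$ and $m+L\le cn$, then*

$$\Big|\log I(v)-n\sum_{i=2}^L\frac{\rho^i}{i-1}EY_i\Big|\le2nb_{L+1}+Ce^{-cn},$$

*and the random variables $Y_i$ satisfy (6).*

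## 3 Stochastic Logarithmic Rules and Their Implementation

We first count the evaluations needed for one value of $Y_i$. Say that a quantity has *cost* $K$ if $K$ gradient evaluations at real points are enough to compute it to any prescribed accuracy, uniformly over $\mathcal V$.

For real $y$ and small $h$, start from $\theta=0$ and take $s$ steps of the iteration $\theta\mapsto hy-\nabla w(\theta)$. By (2), the result is $\theta(hy)+O(h^{s+1})$. Two more evaluations, and a difference of gradients, give $V(hy)$ and $M(hy)z$ with error $O(h^{s+1})$. An $s$th difference at $0,h,\dots,sh$ then gives $V_s(y)$ and $M_s(y)z$ with error $O(h)$. These two quantities therefore have cost at most $(s+1)(s+2)$.

Next expand $V$ and each factor $M$ into homogeneous parts. This writes $Y_i$ as a sum over the nonnegative integer solutions of $s_0+\dots+s_i=2i$, of which there are at most $8^i$. Each term has the form $H^{(i)}(0)$, where

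$$H^{(0)}=V_{s_0},\qquad H^{(k)}(y)=\frac1{j_k}z_k^t\,\nabla^2H^{(k-1)}(y)\,M_{s_k}(y)z_k .$$

Here $j_k$ is the degree of $H^{(k-1)}$, and terms with some $j_k<2$ are omitted. Once $M_{s_k}(y)z_k$ has been computed, a mixed second difference gives $H^{(k)}(y)$ from four values of $H^{(k-1)}$. All of these polynomials are bounded uniformly over $\mathcal V$, so any accuracy can be reached by choosing the step sizes from the outermost inward. Each term has cost at most $Ci^24^i$.

Hence there is a constant $\Lambda\ge4$ such that $Y_i$ has cost at most $(\Lambda/2)^i$. Each gradient evaluation can in turn be replaced by $m+1$ values of $v$. Since all differencing errors can be made arbitrarily small, we ignore them below.

Because $Y_i$ is quadratic in each $z_k$, its mean is given exactly by a product of degree three spherical rules, that is, by averaging each $z_k$ over the coordinate vectors $e_1,\dots,e_m$. We do this for the first few coefficients and sample the others.

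**Stochastic Logarithmic Rule Algorithm**

1. **Input** $v$, $m$, $n$, $l$ and $\epsilon$.
2. Set $K=\lceil m\rho^{2l}/\epsilon^2\rceil$ and $L=2l+\lceil\log_\Lambda K\rceil$.
3. For $2\le i\le l$, let $A_i$ be the average of $Y_i$ over all $m^i$ choices $z_k\in\{e_1,\dots,e_m\}$.
4. For $l<i\le L$, let $A_i$ be the average of $\lceil K\Lambda^{-i}\rceil$ independent samples of $Y_i$.
5. **Output** $n\sum_{i=2}^L\rho^iA_i/(i-1)\approx\log I(v)$.

Suppose that $n^{-l-1}\le\epsilon\le1$. Step 3 is empty if $l=1$, and otherwise has cost at most $Cm^l$. Step 4 has cost at most $K+\Lambda^L\le CK$.

Since $L\le C\log n$ and $\rho$ is small, Proposition 1 applies, and (7) gives $b_{i+1}\le b_i/\Lambda$ for $i\le L$. By (6), the standard deviation of the output is at most

$$\frac n{\sqrt{mK}}\sum_{i=l+1}^Lb_i\Lambda^{i/2}\le\frac{Cnb_{l+1}}{\sqrt{mK}}\le C\rho^l\sqrt{\frac mK}\le C\epsilon.$$

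The bias is at most $2nb_{L+1}+Ce^{-cn}$. This is also at most $C\epsilon$, because

$$nb_{L+1}\le nb_{2l+1}/K\le Cm\rho^{2l}/K\le C\epsilon^2.$$

The algorithm uses at most $C(1+\mathcal N_l(\epsilon)/m)$ gradient evaluations. Multiplying by $m+1$ gives at most $C\mathcal N_l(\epsilon)$ values, except when $l=1$ and $m\rho^2<\epsilon^2$. In that case we cannot afford a gradient, and we use instead

$$Y=\tfrac12w_3(g)^2-w_4(g),$$

where $g$ is standard normal in $\mathbb R^m$. One sample requires five values of $v$ on a line.

For fixed $m$, the classical Laplace expansion is $\log I(v)=EY/n+o(1/n)$. Comparison with Proposition 1 shows that $EY=m^2\alpha_2$. The cubic $w_3$ has mean zero and $|\nabla w_3(g)|\le C|g|^2$, so the Gaussian Poincaré inequality gives $Ew_3^2\le Cm^2$. Hypercontractivity then gives $Ew_3^4\le Cm^4$. Since $|w_4(g)|\le C|g|^4$, we have $EY^2\le Cm^4$.

The average of $\lceil m^4/(n\epsilon)^2\rceil$ samples of $Y/n$ therefore has standard deviation at most $C\epsilon$. By Proposition 1 with $L=2$, its bias is at most $Cm\rho^2+Ce^{-cn}\le C\epsilon$. All cases are now covered.

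**Proposition 2** *Let $l\ge1$, $m\le cn$ and $n^{-l-1}\le\epsilon\le1$. For $v\in\mathcal V$, the number $\log I(v)$ can be estimated with root mean square error at most $C\epsilon$ from $C\mathcal N_l(\epsilon)$ values of $v$, or from $C(1+\mathcal N_l(\epsilon)/m)$ gradient evaluations.*

## 4 Lower Bounds for All Algorithms

We now construct a random density whose integral depends on the variance of many random coefficients. An algorithm that finds the integral must then estimate this variance.

Put $p=l+2$, assume $m\ge p$, and let $q=\lfloor m/p\rfloor$ and $D=q^p$. Choose $p$ disjoint blocks $x^{(1)},\dots,x^{(p)}$ of $q$ coordinates of $x\in\mathbb R^m$. For an array $a\in\mathbb R^D$, define

$$W_a(x)=\sum a_{i_1\dots i_p}x^{(1)}_{i_1}\cdots x^{(p)}_{i_p},\qquad
v_a(\theta)=\begin{cases}|\theta|^2/2+n^{-1}W_a(\sqrt n\,\theta),&|\theta|\le1,\\ \infty,&|\theta|>1.\end{cases}$$

Let $\|a\|_*$ be the maximum of $W_a$ when every block is a real unit vector, and put

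$$\mathcal K=\{a:\ n^{p/2-1}\|a\|_*\le(2p)^{-p}\}.$$

For $a\in\mathcal K$, all derivatives of $v_a-|\theta|^2/2$ have operator norm at most $1/2$ in the real unit ball. Splitting each block into real and imaginary parts gives $|W_a(x)|\le2^{p/2}\|a\|_*|x|^p$ for complex $x$. It follows that $v_a$ is convex, satisfies (A1), and is at least $|\theta|^2/4$. Thus $v_a\in\mathcal V$.

With $x$ standard normal, let

$$F(a)=\log I(v_a)=\log E\big[e^{-W_a(x)};\ |x|\le\sqrt n\,\big].$$

This function is convex and even, and $F(0)\le0$. We need two estimates for $F$ on $\mathcal K$.

The first is an upper bound for its gradient. Let $\pi_a$ have density proportional to $e^{-|x|^2/2-W_a(x)}$ on $|x|\le\sqrt n$. The negative log-density has Hessian at least half the identity on this convex set. The inequality of Brascamp and Lieb (1976) therefore gives $\operatorname{Var}h\le2E|\nabla h|^2$ under $\pi_a$, for every smooth $h$.

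The measure $\pi_a$ is invariant under a simultaneous sign change of any two blocks. So a form that is linear in each of $s$ blocks, and does not involve the others, has mean zero when $1\le s<p$. If such a form, with $1\le s\le p$, has coefficient array $u$, its partial derivatives are forms in $s-1$ blocks whose squared coefficient norms sum to $s|u|^2$. Induction on $s$ shows that its variance is at most $2^ss!\,|u|^2$. Now $u^t\nabla^2F(a)u$ is the variance of $W_u$ under $\pi_a$, and $\nabla F(0)=0$. Hence

$$|\nabla F(a)|\le C|a|\qquad(a\in\mathcal K).\tag{11}$$

The second estimate is a lower bound for $F$. Write $x=(x^{(1)},x')$ and $W_a(x)=u(x')^tx^{(1)}$. If $|x'|\le\sqrt n/2$, then $|u(x')|\le\sqrt n/4$. Integrating $e^{-W_a}$ against the normal density over $|x^{(1)}+u|\le\sqrt n/4$ stays inside $|x|\le\sqrt n$, and gives at least $(1-e^{-cn})e^{|u|^2/2}$.

The event $|x'|\le\sqrt n/2$ has probability at least $1-e^{-cn}$. Conditional on it, distinct monomials in $u$ are orthogonal by sign symmetry, and each has second moment at least $1/2$. The conditional mean of $|u|^2$ is thus at least $|a|^2/2$, and Jensen's inequality gives

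$$F(a)\ge|a|^2/4-Ce^{-cn}\qquad(a\in\mathcal K).\tag{12}$$

Now let $G$ be standard normal in $\mathbb R^D$. Taking a $1/(2p)$-net of the unit sphere in each block bounds $\|G\|_*$ by twice a maximum of at most $(5p)^m$ absolute values of standard normal variables. So $\|G\|_*\le C\sqrt m$ with probability at least $1-e^{-m}$. Choose $\beta=c\,n^{1-p/2}m^{-1/2}$ so that $2\beta G\in\mathcal K$ on this event, and put

$$\Delta=\beta^2D\ge c\,m^{l+1}/n^l.$$

The event $\Omega=\{2\beta G\in\mathcal K,\ D/2\le|G|^2\le2D\}$ has probability at least $1-3e^{-cm}$.

Let $1\le\tau<\tau'\le2$ and $\eta=\tau'-\tau$. On $\Omega$, convexity and (12) give

$$F(\tau'\beta G)-F(\tau\beta G)\ge\eta\big(F(\beta G)-F(0)\big)\ge\eta\Delta/10.$$

By (11), $F$ has Lipschitz constant $C\beta\sqrt D$ on the convex set $\mathcal K\cap\{|a|\le3\beta\sqrt D\}$. Extend it from this set to a function $\tilde F$ on $\mathbb R^D$ with the same constant. By Gaussian concentration, $\tilde F(\tau\beta G)$ is within $\eta\Delta/40$ of its mean, except with probability $2e^{-c\eta^2D}$. Taking $\phi$ to be this mean plus $\eta\Delta/20$, we obtain the next result.

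**Proposition 3** *Let $p\le m\le cn$, $1\le\tau<\tau'\le2$ and $\eta=\tau'-\tau$. There is a number $\phi$ such that, with probability at least $1-3e^{-cm}-2e^{-c\eta^2D}$, both $\tau\beta G$ and $\tau'\beta G$ lie in $\mathcal K$ and*

$$F(\tau\beta G)\le\phi-\eta\Delta/40,\qquad F(\tau'\beta G)\ge\phi+\eta\Delta/40.$$

Consider an algorithm that observes $N$ real numbers, each of which is an adaptively chosen affine function of $a$. Values and partial derivatives of $v_a$ are of this kind, and points outside the unit ball give no information. Suppose that $1\le N\le c_2m^p$, with $c_2$ small, which forces $m$ to be large. Take $\tau=1$ and $\eta=1/(2\sqrt N)$. The probability in Proposition 3 is then at least $0.95$.

Suppose the algorithm has error less than $\eta\Delta/40$ with probability at least $3/4$ for every $v\in\mathcal V$. Comparing its output with $\phi$ distinguishes $a=\beta G$ from $a=(1+\eta)\beta G$, with each error probability at most $0.3$. The two distributions of the output must then have total variation distance at least $0.4$.

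On the other hand, fix the algorithm's own random choices, and orthogonalize each observed functional against the earlier ones. Each observation then reveals either nothing or one new independent normal variable, with mean zero and standard deviation $1$ or $1+\eta$. The Kullback–Leibler divergence between the two experiments is at most

$$N\Big(\log(1+\eta)+\frac1{2(1+\eta)^2}-\frac12\Big)\le N\eta^2=\frac14.$$

Pinsker's inequality bounds the total variation distance by $1/\sqrt8<0.4$, which is a contradiction.

An algorithm with accuracy $\epsilon$ must therefore have either $N>c_2m^p$ or $\epsilon\ge\Delta/(80\sqrt N)$. For every $l\ge1$, this gives

$$N\ge c\min\Big\{m^{l+2},\ \frac{m^{2l+2}}{n^{2l}\epsilon^2}\Big\}.\tag{13}$$

The second entry is the minimum when $\epsilon\ge(\sqrt m/n)^l$. If $l\ge2$ and $\epsilon\le(\sqrt m/n)^{l-1}$, then (13) with $l-1$ in place of $l$ also gives $N\ge cm^{l+1}$. A gradient evaluation consists of $m+1$ observations. The matching upper bounds follow from Proposition 2, applied with a small constant multiple of $\epsilon$, and Chebyshev's inequality. We have proved our main theorem.

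**Theorem 1** *For each $B\ge4$ and integer $l\ge1$ there are $c,C>0$ with the following property. If $1\le m\le cn$ and*

$$(\sqrt m/n)^l\le\epsilon\le(\sqrt m/n)^{l-1},$$

*then, for the class defined by (A1) and (A2), and with $\mathcal N_l$ given by (1),*

$$c\,\mathcal N_l(\epsilon)\le N(\epsilon)\le C\,\mathcal N_l(\epsilon),$$

$$c\big(1+\mathcal N_l(\epsilon)/m\big)\le N'(\epsilon)\le C\big(1+\mathcal N_l(\epsilon)/m\big).$$

*The lower bounds remain true if $v$ is also required to be convex.*

Analyticity was needed only to let the order $L$ grow. Suppose that $m\le n^{1-\delta}$, where $0<\delta<1$, and fix $L=\lceil(l+2)/\delta\rceil$. Constants may now also depend on $\delta$. Replace (A1) by the following condition.

* **(A1′)** The function $v$ is $2L+3$ times continuously differentiable on $|\theta|<1/B$, its quadratic Taylor polynomial at zero is $|\theta|^2/2$, and its derivatives of orders $3,\dots,2L+3$ have operator norm at most $B$ there.

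Then (2) holds for real $\theta$, and (8) is unchanged. By the chain rule, $V$ has $2L+2$ derivatives and $M$ has $2L+1$ derivatives, with operator norms bounded independently of $m$. The definition of $T_z$ can be written as

$$T_zH(y)=\int_0^1s\,z^t\nabla^2H(sy)M(y)z\,ds .$$

This operator maps $C^k$ boundedly into $C^{k-2}$ on the real ball $|y|\le r$, for $2\le k\le2L+2$. So $|T^{L+1}V|\le C$, and $|Y_i|\le C$ for $i\le L$ and all unit vectors $z_k$. As $Y_i$ is a bounded quadratic form in each $z_k$, the Efron–Stein inequality gives $\operatorname{Var}Y_i\le C/m$.

Identity (9) holds with $\xi=\int_0^1\nabla H(sy)\,ds$, and with the $C^1$ norm in its error term. Iterating it $L+1$ times, without truncation, gives Proposition 1 up to order $L$ with $b_i$ replaced by $C\rho^i$. The remainder satisfies $n\rho^{L+1}\le n^{-l-1}$.

For $i\le L$, the number $Y_i$ depends only on the Taylor polynomials of $V$ and $M$ of degree $2L$, so its cost is as before. Running the algorithm with this fixed $L$, and with $K$ samples for each $i>l$, gives Proposition 2 again; the case that uses $Y$ is unchanged. Finally, the functions $v_a$ with $a\in\mathcal K$ satisfy (A1′), so the lower bounds still apply.

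**Theorem 2** *Theorem 1 remains true with (A1′) in place of (A1), provided that also $m\le n^{1-\delta}$. The constants then depend on $B$, $l$ and $\delta$.*

## 5 Linear Integration Rules

A *linear rule* with $N$ points has the form

$$R(v)=\sum_{k=1}^N\omega_ke^{-nv(\theta_k)},$$

where the real weights $\omega_k$ and the points $\theta_k$ may be random, with a distribution that does not depend on the standardized function $v$. This includes averages of a fixed number of spherical-radial rules of any degree, with either normal or Student-t weight.

To bound $N$ from below we adapt the classical rank argument for the number of points in a cubature formula (see Stroud, 1971), using exponentials in place of polynomials. Suppose that $E|R(v)/I(v)-1|\le1/4$ for all $v\in\mathcal V$. We may assume $m\ge3$, since otherwise the bound we seek is trivial.

Use Proposition 3 with $l=1$, $\tau=\sqrt2$ and $\tau'=2$. Then $\Delta\ge cm^2/n$, and the exceptional probability is at most $5e^{-c_3m}$ for a constant $c_3$. Put

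$$S=\Big\lfloor\tfrac15\min\{e^{\Delta/40},e^{c_3m/2}\}\Big\rfloor,$$

and let $a_1,\dots,a_S$ be independent copies of $\beta G$. The sum $a_i+a_j$ is distributed as $\sqrt2\beta G$ if $i\ne j$, and as $2\beta G$ if $i=j$. By a union bound, we can fix the $a_i$ so that all of these sums lie in $\mathcal K$ and

$$F(a_i+a_j)\le\tfrac12F(2a_i)+\tfrac12F(2a_j)-\Delta/40\qquad(i\ne j).$$

Consider the random $S\times S$ matrix

$$X_{ij}=R(v_{a_i+a_j})\,e^{-F(2a_i)/2-F(2a_j)/2}.$$

Since $W_{a_i+a_j}=W_{a_i}+W_{a_j}$, each point of the rule contributes a matrix of rank at most one. The difference between $X$ and the identity therefore has at least $S-N$ singular values that are at least one. The sum of the singular values of a matrix is at most the sum of the absolute values of its entries, so

$$S-N\le E\sum_{i,j}|X_{ij}-\delta_{ij}|\le\frac S4+\frac54S^2e^{-\Delta/40}\le\frac S2.$$

Thus $N\ge\max(1,S/2)$. Since $m\ge m^2/n$, we conclude that $N\ge c\,e^{cm^2/n}$.

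For an upper bound we use the degree one rule of Genz and Monahan, with distant points discarded. Let $x$ be standard normal and $W(x)=nw(x/\sqrt n)$, and define

$$SR^1=\tfrac12\big(e^{-W(x)}+e^{-W(-x)}\big)\quad\text{if }|x|\le r\sqrt n,\qquad SR^1=0\quad\text{otherwise}.$$

By (8), its relative bias is at most $e^{-cn}$. Let $W_e$ and $W_o$ be the even and odd parts of $W$. In the following estimates, $W$ is set to zero outside $|x|\le r\sqrt n$.

By (A1), $|W_e|\le C|x|^4/n$ and $4|W|\le|x|^2/64$. Conditional on $|x|$, the variable $W_o$ has mean zero. By (2) and concentration on the sphere, it is conditionally sub-Gaussian with variance parameter $C|x|^6/(nm)$. It follows that

$$E\big(|W_e|+W_o^2\big)^4\le C(m^2/n)^4,\qquad Ee^{4|W|}\le Ce^{Cm^2/n}.$$

For the second bound, use the sub-Gaussian estimate where $|x|^2\le10m$, and use $E[e^{|x|^2/64};\,|x|^2>10m]\le1$ elsewhere.

On $|x|\le r\sqrt n$ we have

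$$|SR^1-1|=|e^{-W_e}\cosh W_o-1|\le\big(|W_e|+W_o^2\big)\,e^{\max(|W(x)|,|W(-x)|)}.$$

The complementary event has probability at most $e^{-cn}$. The Cauchy–Schwarz inequality now gives $\operatorname{Var}SR^1\le C(m^2/n)^2e^{Cm^2/n}$. Finally, $I(v)\ge e^{-Cm^2/n}$ by Proposition 1 with $L=1$. The two bounds of this section can be stated together.

**Theorem 3** *Let $\mathcal V$ be defined by (A1) and (A2), and let $1\le m\le cn$.*

*(a) Any linear rule with $E|R(v)/I(v)-1|\le1/4$ for all $v\in\mathcal V$ has at least $c\,e^{cm^2/n}$ points.*

*(b) For every $v\in\mathcal V$, the average of $N$ independent samples of $SR^1$ has relative root mean square error at most*

$$Ce^{Cm^2/n}\frac{m^2}{n\sqrt N}+e^{-cn}.$$

When $m^2\le n$ and $\sqrt m/n\le\epsilon\le1$, part (b) reaches accuracy $\epsilon$ with $O(\mathcal N_1(\epsilon))$ values. By Theorem 1, no rule of higher degree, and no other algorithm, improves on this worst-case order.

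## 6 Examples

Consider a canonical exponential family with a conjugate prior, and let $n$ include the prior sample size. If the posterior has an interior mode, standardization gives

$$v(\theta)=\log Ee^{\theta^tZ},$$

where $Z$ is the sufficient statistic under the fitted model, transformed to have mean zero and identity covariance.

Suppose that $Ee^{u^tZ}\le2$ for all real $|u|\le r_0$. Then $Ee^{\theta^tZ}=1+\theta^t\theta/2+O(|\theta|^3)$ on a complex ball, with radius and constant depending only on $r_0$. This gives (A1), and convexity gives (A2), with $B$ depending only on $r_0$. A centered quadratic form in normal variables that has unit variance satisfies this moment condition with an absolute $r_0$. The upper bounds therefore apply, with one value of $B$, to zero-mean Gaussian graphical models on arbitrary graphs. The lower bounds concern the whole class $\mathcal V$, and particular models may be easier.

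Table 1 lists the orders given by Theorems 1 and 3 for a fixed small tolerance.

**Table 1:** Worst-Case Numbers of Evaluations for Fixed Accuracy

| Dimension $m$ | Best linear rule | Best algorithm, values | Best algorithm, gradients |
|---|---|---|---|
| $n^{1/2}$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $n^{2/3}$ | $e^{\Theta(m^{1/2})}$ | $\Theta(m)$ | $\Theta(1)$ |
| $n^{4/5}$ | $e^{\Theta(m^{3/4})}$ | $\Theta(m^{3/2})$ | $\Theta(m^{1/2})$ |
| $cn$ | $e^{\Theta(m)}$ | $\Theta(m^2)$ | $\Theta(m)$ |

Another useful comparison is with the Laplace approximation. By Propositions 1 and 3, its worst-case error in the logarithm is of order $m^2/n$ for large $m$. Computing its Hessian by differences already takes of order $m^2$ values. With the same order of additional values, the logarithmic rule has error $O(m/n)$, which is smaller by a factor of $m$.

## 7 Concluding Remarks

For the classes considered here, we have found the order of the number of evaluations needed to integrate a standardized posterior density. Under (A1), linear stochastic rules are optimal for moderate accuracy up to $m\approx\sqrt n$, and their cost grows exponentially in $m^2/n$ beyond that point. Applying spherical rules to the logarithm of the integral removes this restriction, and gives the optimal order for dimensions up to a small multiple of $n$.

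The results count evaluations in exact arithmetic. We have not optimized the constants, analyzed rounding errors or carried out numerical tests. In an implementation, automatic differentiation would be the natural replacement for the nested differences of Section 3. Models whose derivative bounds grow with $m$, as happens in many regression problems, are not covered.
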